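# Approximation schemes for active causal structure learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In active causal structure learning, an algorithm knows the essential graph of a causal DAG $G^*$ on $n$ variables and adaptively intervenes on single variables until $G^*$ is determined. On general essential graphs, the best published efficient algorithm is within a factor $O(\log n)$ of the optimal strategy. We reduce this factor to $1+\varepsilon$, for every fixed $\varepsilon>0$ and every essential graph. Given advice in the form of any modular prior, our randomized polynomial-time algorithm is $(1+\varepsilon)$-optimal in expectation. Without advice, its expected cost on every $G^*$ is at most $1+\varepsilon$ times the worst-case cost of the best deterministic strategy. The latter guarantee can be met deterministically in quasi-polynomial time, and in polynomial time when undirected cliques have bounded size. Finally, under the Exponential Time Hypothesis, approximating the worst-case optimum itself within some constant factor requires quasi-polynomial time.

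## 1 Introduction

Observational data identifies a causal DAG only up to Markov equivalence, and the remaining edge directions must be bought with experiments. A long line of work asks how to choose these experiments adaptively [HG08, HB14, SKDV15, GKS+19, SMG+20, CSB22].

Recent guarantees are stated against the *verification number* $\nu(G^*)$, the number of interventions needed by someone who already knows $G^*$. Choo, Shiragur and Bhattacharyya [CSB22] achieve $O(\nu(G^*)\log n)$. Choo, Gouleakis and Bhattacharyya [CGB23] replace $\log n$ by the logarithm of the error of an advice DAG. They ask for a sharper analysis, and for a way to use advice that is a distribution over DAGs.

The factor $\log n$ cannot be improved against $\nu(G^*)$, because of paths. But binary search is optimal on a path, so this lower bound only reflects the fact that the experimenter does not know the answer. The question facing the experimenter is a different one:

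*How close can an efficient algorithm come to the best strategy that has the same information?*

This is well understood on trees. On general essential graphs, the best published ratio is the $O(\log n)$ inherited from [CSB22]. We show that one can come arbitrarily close.

### 1.1 Our contributions

- **Search with distributional advice.** We give a polynomial-time approximation scheme for the expected number of interventions, on every essential graph and under every modular prior. Such priors include the uniform prior and expert advice with a separate confidence for each arc.
- **Search without advice.** We give a randomized polynomial-time algorithm that always recovers $G^*$ and whose expected cost is at most $1+\varepsilon$ times the deterministic worst-case optimum. It can be combined with the first algorithm to protect against bad advice.
- **Deterministic search and hardness.** We give a deterministic quasi-polynomial approximation scheme for the worst case. On graphs with cliques of logarithmic size, we approximate the optimal value in time $n^{O(\log n)}$ and show that this is essentially necessary.

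We work in the model of [CSB22, CGB23]: causal sufficiency, faithfulness, a known essential graph, and ideal atomic interventions of unit cost.

### 1.2 Paper organization

Section 2 gives definitions and related work. Section 3 states the results, and Section 4 develops the algorithm. Appendix A contains the proofs of the upper bounds and Appendix B the hardness proof.

## 2 Preliminaries and Related Work

We identify a vertex set $X$ with the subgraph of the skeleton that it induces. We write $\omega(X)$ for its clique number, $X+v$ for $X\cup\{v\}$, and $\mathrm{CN}(X)$ for the set of vertices adjacent to all of $X$. Let $\mathrm{Pa}[v]=\mathrm{Pa}(v)+v$ and $\mathrm{Des}[v]=\mathrm{Des}(v)+v$.

A DAG is *moral* if every parent set is a clique, that is, if it has no v-structure. A DAG orders each clique linearly, and we write $\prec$ for this order. An arc $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}[u]$. Reversing a covered arc preserves the Markov equivalence class [Chi95].

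We use three standard facts about connected chordal graphs [BP93]. There are at most $n$ maximal cliques, and they can be arranged in a clique tree. Every moral orientation has exactly one source. Any clique, in any order, begins a topological order of some moral orientation.

### 2.1 Ideal interventions

Intervening on $v$ reveals $\mathrm{Pa}(v)$. For a vertex set $I$, let $[G]_I$ be the set of DAGs Markov equivalent to $G$ that give every vertex of $I$ the same parents as $G$. The *interventional essential graph* $\mathcal E_I(G)$ directs the edges on which all these DAGs agree. We write $\omega$ for the size of the largest undirected clique of the essential graph $\mathcal E_\emptyset(G^*)$.

**Fact A** ([HB12]). *$\mathcal E_I(G)$ is a chain graph with chordal chain components and no induced subgraph $a\to b-c$. The members of $[G]_I$ are exactly the DAGs obtained by giving each chain component an arbitrary moral orientation.*

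It follows that all vertices of a chain component $C$ have the same parents outside $C$. We call this the *parent set* of $C$. Intervening on $v\in C$ replaces $C$ by the chain components of $\mathcal E_{\{v\}}(G^*[C])$. We call these components, other than $\{v\}$, the *fragments* of $C$.

### 2.2 Verifying sets

The verification number $\nu(G)$ is the least $|I|$ with $[G]_I=\{G\}$.

**Fact B.** *$\nu(G)$ is the size of a minimum vertex cover of the covered arcs of $G$ [CSB22]. If $G$ is moral and has a clique of size $k$, then $\nu(G)\ge\lfloor k/2\rfloor$ [SMG+20].*

### 2.3 Adaptive search and distributional advice

A *strategy* intervenes adaptively until $G^*$ is determined, and its cost is the number of interventions. Let $\mathrm{OPT}_{\rm wc}$ be the minimum, over deterministic strategies, of the maximum cost over the equivalence class.

A *modular prior* [FK03] on the equivalence class has the form
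$$p(G)\ \propto\ \prod_v f_v(\mathrm{Pa}_G(v)),$$
where the $f_v$ take positive integer values and are computable in polynomial time. For example, $f_v(P)=\prod_{u\in P}\theta_{uv}$ describes an expert who gives odds $\theta_{uv}:\theta_{vu}$ for $u\to v$. Equal odds express no opinion, so partial advice is included.

Let $\mathrm{OPT}_p$ be the minimum expected cost when $G^*\sim p$. Randomized strategies cannot lower it. Clearly $\nu(G^*)\le \mathrm{OPT}_{\rm wc}$ and $\mathbb E_p\,\nu(G^*)\le\mathrm{OPT}_p$.

### 2.4 Other related work

**Causal structure learning.** Bayesian intervention design goes back to [TK01] and is usually done by myopic rules. Greenewald et al. [GKS+19] prove a 2-approximation for priors on trees. Porwal, Srivastava and Sinha [PSS22] give universal lower bounds on $\nu$. Choo and Shiragur [CS23] treat non-uniform costs and obtain an $O(\log^2 n)$ ratio.

Shiragur, Zhang and Uhler [SZU23] halve a chain component with $O(\log\omega)$ expected interventions, by a randomized binary search inside a clique separator. Our Lemma 9 is a weighted form of their *Meek separator*. We need the further fact that the amortized cost of finding one does not depend on $\omega$.

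**Searching in trees.** On a tree, our problem is generalized binary search. Its worst case can be solved exactly [OP06]. For the average case, Berendsohn and Kozma [BK22] give an approximation scheme by keeping the boundary of the search region small, extending an idea of Bose et al. [BCI+20]. We borrow this idea. Non-uniform costs and predictions on trees are studied in [DKUZ17, Szy26, DD26].

## 3 Results

Throughout, $0<\varepsilon\le1$. All our algorithms recover $G^*$ with certainty.

### 3.1 Search with and without advice

**Theorem 1.** *Given any essential graph and any modular prior $p$, a randomized algorithm running in time $n^{O(\varepsilon^{-2}\log^3(2/\varepsilon))}$ recovers $G^*\sim p$ with at most $(1+\varepsilon)\,\mathrm{OPT}_p$ interventions in expectation.*

The algorithm only evaluates the functions $f_v$. It does not need to sample from $p$ or to normalize it.

**Theorem 2.** *Given any essential graph, a randomized algorithm with the same running time recovers every $G^*$ with at most $(1+\varepsilon)\,\mathrm{OPT}_{\rm wc}$ interventions in expectation.*

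In the language of algorithms with predictions, the two theorems give consistency and robustness. Each is measured against the optimal strategy for its setting.

**Corollary 3.** *For fixed $\varepsilon$, a single polynomial-time algorithm has expected cost at most $(1+\varepsilon)\,\mathrm{OPT}_p$ if $G^*\sim p$, and expected cost $O(\mathrm{OPT}_{\rm wc}/\varepsilon)$ on every $G^*$.*

### 3.2 Deterministic search and hardness

**Theorem 4.**

1. *For either objective, a deterministic strategy of cost at most $(1+\varepsilon)\,\mathrm{OPT}$ can be computed in time $(2^\omega n)^{O(\omega/\varepsilon)}$, together with a $(1+\varepsilon)$-approximation of $\mathrm{OPT}$.*
2. *On every essential graph, a deterministic algorithm running in time $2^{O(\varepsilon^{-3}\log^6 n)}$ uses at most $(1+\varepsilon)\,\mathrm{OPT}_{\rm wc}$ interventions.*

For $\omega=O(\log n)$ and fixed $\varepsilon$, the first part runs in time $n^{O(\log n)}$. This is close to the best possible.

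**Theorem 5.** *Assume the Exponential Time Hypothesis (ETH). There is $\varepsilon_0>0$ such that, for every $\alpha>0$, no algorithm approximates $\mathrm{OPT}_{\rm wc}$ within a factor $1+\varepsilon_0$ in time $n^{O((\log n)^{1-\alpha})}$. This holds even when $\omega=O(\log n)$.*

Theorem 5 is consistent with Theorem 2, whose algorithm never computes $\mathrm{OPT}_{\rm wc}$.

## 4 Techniques

We treat both objectives together. $\mathrm{OPT}$ denotes either optimum, and $\mathrm{Agg}$ denotes respectively the maximum or the expectation over outcomes.

A *product family* is a set of DAGs in the equivalence class with the following form. The vertices are partitioned into connected chordal *parts*, the arcs between parts are fixed, and each part ranges over all its moral orientations. Every $[G]_I$ is a product family. For a family, $\mathrm{OPT}$ is the optimal cost of identifying a member, under the conditional prior if there is one.

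**Lemma 6.**

1. *The optimum of a product family is the sum of the optima of its parts.*
2. *If a family is partitioned into subfamilies, the aggregate of their optima is at most its optimum.*
3. *Let $C_1,C_2,\dots$ be disjoint, each a chain component of some $\mathcal E_{I_j}(G^*)$. Then $\sum_j\lfloor\omega(C_j)/2\rfloor\le\nu(G^*)$.*

Part 1 gives an exact recursion over chain components, but it has exponentially many states. There are two reasons: a component can be cut in many places, and a large clique has many subsets. We remove both by making extra interventions. By part 2, these never make the remaining problem harder, so we only have to pay for them.

### Step 1: Measure a state by its holes

Fix a connected chordal graph $H$.

**Definition 7.** A *piece* of $H$ is a pair $\Pi=(S,C)$, where $C$ is a chain component of $\mathcal E_I(G)$ for some moral orientation $G$ of $H$ and some $I$, and $S$ is its parent set. Its *link* $L$ is the connected component of $\mathrm{CN}(S)$ that contains $C$. Its *holes* are the connected components of $L\setminus C$, and $\beta(\Pi)$ is their number. For a hole $Z$, let $Q_Z$ be the set of neighbors of $Z$ in $C$.

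The initial piece $(\emptyset,H)$ has no holes.

**Lemma 8.**

1. *Each $Q_Z$ is a nonempty clique, and at most $(n^22^{\omega(H)}+1)^{b+1}$ pieces have $b$ or fewer holes.*
2. *Intervene on $v\in C$, and assign each hole $Z$ to the fragment, if any, that contains the last vertex of $Q_Z$. Every fragment has at most as many holes as were assigned to it, except that one fragment may have one more.*

So each intervention adds at most one hole in total.

### Step 2: Spread the holes with a pivot

**Lemma 9.** *Given a connected chordal graph $C$ and nonempty cliques $Q_1,\dots,Q_m$ in it, we can compute in polynomial time a clique $K$ and nonempty sets $Y_1,\dots,Y_m\subseteq K$ with the following property. For any moral orientation of $C$, let $y_{(1)}\preceq\dots\preceq y_{(m)}$ be the last vertices of the sets $Y_i$ in sorted order. After an intervention on $y_{(t)}$, each fragment contains the last vertices of at most*
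$$\max\{m/2+t-1,\ m-t\}$$
*of the cliques $Q_i$.*

We call $y_{(\lceil m/4\rceil)}$ the *pivot*. For the pivot, the bound is at most $3m/4$. The pivot depends on the unknown DAG, but one intervention on $v\in K$ compares $v$ with it:

- the pivot precedes $v$ if at least $\lceil m/4\rceil$ of the $Y_i$ lie in $\mathrm{Pa}(v)$;
- it follows $v$ if fewer than $\lceil m/4\rceil$ of them lie in $\mathrm{Pa}[v]$;
- otherwise it equals $v$.

Suppose for now that we can buy an intervention on the pivot at an integer price $\kappa\ge1$. Fix an integer $q\ge1$ and put $b=8q\kappa$. Whenever a piece has $b$ holes, we buy the pivot of the cliques $Q_Z$. The best strategy of this form has value
$$
F(\Pi)=\begin{cases}
0&\text{if }|C|=1,\\
1+\min_{v\in C}\mathrm{Agg}\sum_{\Pi'}F(\Pi')&\text{if }|C|>1,\ \beta(\Pi)<b,\\
\kappa+\mathrm{Agg}\sum_{\Pi'}F(\Pi')&\text{if }|C|>1,\ \beta(\Pi)=b.
\end{cases}\tag{1}
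$$
Here $\Pi'$ ranges over the fragments created by intervening on $v$ or on the pivot, respectively.

**Lemma 10.** *Recursion (1), started at $(\emptyset,H)$, can be evaluated in time $(2^{\omega(H)}n)^{O(b)}$, and $F(\emptyset,H)\le(1+1/q)\,\mathrm{OPT}(H)$.*

### Step 3: Make the price of a pivot constant

Intervening on all of $K$ gives $\kappa=\omega$, which already proves Theorem 4(1). Binary search in $K$ gives $\kappa\approx\log\omega$. Polynomial time requires a constant.

The basic operation is $\mathrm{Last}(Y)$, which finds the last vertex of a clique $Y$. Let $Y'$ be the set of vertices of $Y$ that have no outgoing arc within $Y$ in the current interventional essential graph. Intervene on a uniformly random vertex of $Y'$, and repeat until the chosen vertex is last in $Y$.

One call can be expensive, but only by splitting a large clique between two components. By Lemma 6(3), this happens rarely compared with $\nu(G^*)$. Write $h_m=\sum_{i\le m}1/i$.

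**Lemma 11.** *Fix $G^*$ and put $\lambda=2+h_{8q}$. In any adaptive algorithm, the expected total number of interventions made inside calls to $\mathrm{Last}$ is at most*
$$\lambda\cdot\mathbb E[\text{number of calls}]+\nu(G^*)/q .$$

Randomized selection finds the pivot of $b$ cliques with at most $2h_b$ expected calls. So we may take $\kappa$ to be the least positive integer with $\kappa\ge2\lambda h_{8q\kappa}$, which is $O(\log^2 q)$.

### Step 4: Shrink the cliques first

It remains to control the factor $2^{\omega(H)}$. We repeatedly split every component that has a clique of size at least $R$. There are $O(\log n)$ rounds, and each treats at most $2\nu(G^*)/R$ components. A threshold $R$ of order $\log n$ therefore makes this stage cheap, and leaves only polynomially many cliques.

### Putting together

> **Algorithm 1.** Let $q=\lceil3/\varepsilon\rceil$, let $\lambda,\kappa,b$ be as above, and let $R=2\lceil24q\lambda\log_2n\rceil$.
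>
> **Stage 1.** While some chain component has a clique of size $R$, perform a round. In a round, treat each component $C$ that has $\omega(C)\ge R$ at the start of the round as follows.
> 1. Apply Lemma 9 to the $|C|$ singletons of $C$.
> 2. Call $\mathrm{Last}(Y_i)$ for the indices $i$ in uniformly random order, until every chain component inside $C$ has at most $7|C|/8$ vertices.
>
> **Stage 2.** For each remaining chain component $H$, evaluate (1) and follow its choices. Find each pivot by randomized selection using $\mathrm{Last}$. When updating the current pieces, use only the parent set of the chosen vertex or pivot.

Stage 2 deliberately ignores the other information gathered by $\mathrm{Last}$. This keeps the run within the states of (1).

### Removing the randomness

A deterministic search for the pivot may need $\Omega(|K|)$ interventions. Most of them, however, turn out to be optimal moves. Call $v$ *free* in a moral DAG if $\mathrm{Pa}[v]$ is not a maximal clique.

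**Lemma 12.** *Let $G$ be a moral orientation of a connected graph $C$, and let $I\subseteq C$ contain $k$ free vertices. Then $\mathrm{OPT}_{\rm wc}([G]_I)\le\mathrm{OPT}_{\rm wc}(C)-k$.*

**Lemma 13.** *A deterministic polynomial-time procedure finds and intervenes on the pivot, using distinct vertices of which only $O(\log^2n)$ are not free.*

These two lemmas give a deterministic version of Stage 1 with a polylogarithmic threshold $R$.

## 5 Conclusion and discussion

The logarithmic loss in active causal structure learning is a feature of the verification benchmark. Against the best strategy with the same information, the loss can be made arbitrarily small on every essential graph, with or without distributional advice. The exponents in our running times are large, and we report no experiments.

### 5.1 Future directions

**A deterministic polynomial-time scheme.** We do not know whether Theorem 2 can be derandomized in polynomial time. Theorem 5 excludes computing the value, but it does not exclude playing well without knowing the value.

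**Randomized benchmarks.** Theorem 2 competes with deterministic strategies. We leave open a $(1+\varepsilon)$ guarantee against the best randomized strategy in the worst case.

**Richer models.** Our accounting uses unit costs, atomic interventions and modular priors. It would be interesting to relax any of the three.

## Appendix A: Deferred proofs

### A.1 Preliminaries

**Proof of Lemma 6.** (1) Each parent set depends only on the orientation of one part, so a modular prior makes the parts independent. We use induction on the number of edges inside parts. An intervention in a nontrivial part $C$ gives a product family in which only $C$ has been refined. By induction, the best strategy that starts in $C$ costs
$$\sum_{C'\ne C}\mathrm{OPT}(C')+\Big(1+\min_{v\in C}\mathrm{Agg}\sum_{\text{fragments}}\mathrm{OPT}\Big).$$
By induction again, the bracket equals $\mathrm{OPT}(C)$.

(2) Run the optimal strategy for the whole family on each subfamily.

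(3) The vertices of $C_j$ have the same outside parents, so every covered arc of $G^*[C_j]$ is covered in $G^*$. By Fact B, a minimum vertex cover of the covered arcs of $G^*$ has at least $\lfloor\omega(C_j)/2\rfloor$ vertices in $C_j$. ∎

The next lemma describes the effect of one intervention.

**Lemma 14.** *Let $G$ be a moral orientation of a connected graph $C$, let $v\in C$, and put $D=\mathrm{Des}[v]$ and $A=C\setminus D$.*

1. *Every vertex of $A$ with a neighbor in $D$ is a parent of $v$.*
2. *After an intervention on $v$, the set $A$ is a fragment if it is nonempty. All other fragments lie in $\mathrm{Des}(v)$.*
3. *A fragment $C'\subseteq\mathrm{Des}(v)$ with parent set $S'\subseteq C$ is a connected component of $C\cap\mathrm{CN}(S')$.*

*Proof.* (1) Let $a\in A$ be adjacent to $d\in D$, so $a\to d$. If $d\ne v$, then $d$ has a parent $d'\in D$. By morality, $a$ is adjacent to $d'$. Continue until $v$ is reached.

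(2) By part 1, $D$ is the component of $C\setminus\mathrm{Pa}(v)$ that contains $v$. So $D$ is the same for all members of $[G]_{\{v\}}$, and all edges between $A$ and $D$ become directed. The set $A$ is closed under taking parents and $G$ has one source, so $A$ is connected. Replacing $G[A]$ by any moral orientation keeps $G$ moral and acyclic and preserves $\mathrm{Pa}(v)$. Hence all edges of $A$ remain undirected.

(3) Suppose that some $u\in (C\cap\mathrm{CN}(S'))\setminus C'$ has a neighbor in $C'$, and take the earliest such $u$ in a topological order. All its edges to $C'$ point to $u$, so $S'\subseteq\mathrm{Pa}(u)$. By morality, a parent of $u$ outside $S'\cup C'$ would be an earlier such vertex. Thus $\mathrm{Pa}(u)=S'\cup Q$ for a nonempty clique $Q\subseteq C'$.

Reorient $C'$ so that $Q$ comes first, and let $c$ be the last vertex of $Q$. Now $c\to u$ is covered. Reversing it does not change $\mathrm{Pa}(v)$, so this edge is undirected in $\mathcal E_{\{v\}}(G)$. This contradicts $u\notin C'$. ∎

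### A.2 Holes, pivots and the recursion

**Proof of Lemma 8.** (1) $Q_Z$ is nonempty because $L$ is connected. Suppose $c,c'\in Q_Z$ are nonadjacent. A shortest path between them with interior in $Z$ is induced. Both of its end edges point into $Z$, because $Z\cap S=\emptyset$. The path therefore contains a v-structure, which is impossible.

The link is determined by the clique $S$ and one vertex. A hole $Z$ is a component of $L\setminus Q_Z$, so it is also determined by a clique and one vertex. There are at most $n2^{\omega(H)}$ cliques, which gives the count.

(2) Use the notation of Lemma 14. The fragment $A$ has link $L$, and $L\setminus A$ consists of the connected set $D$ and the old holes. A hole not assigned to $A$ is adjacent to $D$. So $A$ has at most one more hole than it was assigned.

Now let $C'\subseteq \mathrm{Des}(v)$ be a fragment, with parent set $S\cup S'$ where $S'\subseteq C$. For each old hole $Z$, put $Z'=Z\cap\mathrm{CN}(S')$. This set is connected if it is nonempty. Indeed, a shortest path in $Z$ between two vertices of $Z'$ is induced, and by chordality a vertex adjacent to both its ends is adjacent to all of it.

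Suppose $Z'$ is adjacent to $C'$. Then the clique $Q_Z$ contains $S'$ and meets $C'$. Lemma 14(3) gives $Q_Z\setminus S'\subseteq C'$, so $Z$ is assigned to $C'$.

Consider the union of $C'$ and the sets $Z'$ adjacent to it. By Lemma 14(3) and the inclusion just shown, this union has no further neighbor in $\mathrm{CN}(S\cup S')$. It is therefore the link of $C'$, and the holes of $C'$ are exactly these sets $Z'$. ∎

**Proof of Lemma 9.** Place each $Q_i$ at a node of a clique tree that contains it, and let $K$ be a weighted centroid of this tree. All nodes meeting a given component of $C\setminus K$ lie in one branch at $K$. So each such component meets at most $m/2$ of the $Q_i$.

If $Q_i\subseteq K$, put $Y_i=Q_i$. Otherwise $Q_i$ meets exactly one component $B_i$ of $C\setminus K$, and we let $Y_i$ be the set of neighbors of $B_i$ in $K$. Let $y_i$ be the last vertex of $Y_i$, and let $v=y_{(t)}$.

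*The fragment $A$.* Suppose the last vertex of $Q_i$ is in $A$, so that $Q_i\subseteq A$. At most $t-1$ indices have $y_i\prec v$. For any other index $y_i\in D$, so $Q_i\not\subseteq K$, and the connected set $B_i+y_i$ meets both $A$ and $D$. By Lemma 14(1), $B_i$ contains a parent of $v$. The parents of $v$ form a clique, so only one component of $C\setminus K$ can contain any. This accounts for at most $m/2$ further indices.

*A fragment $C'\subseteq\mathrm{Des}(v)$.* If $C'$ avoids $K$, it lies in one component of $C\setminus K$ and meets at most $m/2$ of the $Q_i$. Otherwise, suppose $C'$ contains the last vertex of $Q_i$. A path in $C'$ from that vertex to $K$ first meets $K$ in $Y_i$. Hence $y_i\succ v$, and this holds for at most $m-t$ indices. ∎

**Proof of Lemma 10.** By Lemma 8, an ordinary intervention adds at most one hole. By Lemmas 8 and 9, each fragment after a pivot has at most $3b/4+1\le7b/8$ holes. So only pieces with at most $b$ holes are reached.

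The outcomes of an intervention on $v$ are the cliques $P$ in its neighborhood within $C$. The outcomes of a pivot are the pairs $(v,P)$ that pass the comparison test in Step 2. The fragments of an outcome are computable in polynomial time, by taking any moral orientation that starts with $P,v$ and forming its interventional essential graph [HB12].

For a prior, let $S_0$ be the parent set of $H$ in the whole graph. Let $W(\Pi)$ be the total weight of the moral orientations of $C$, given the outside parents $S_0\cup S$. An outcome $(v,P)$ has weight
$$f_v(S_0\cup S\cup P)\prod_{\Pi'}W(\Pi').$$
These weights sum to $W(\Pi)$, so the same recursion computes all the probabilities. The numbers $W(\Pi)$ and $W(\Pi)F(\Pi)$ are integers of polynomial length. Lemma 8(1) now gives the running time.

Put $\phi(\Pi)=\max\{0,\beta(\Pi)-7b/8\}$. We prove by induction on $|C|$ that
$$F(\Pi)\le(1+1/q)\,\mathrm{OPT}(\Pi)+\phi(\Pi)/q .$$
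This is clear for $|C|=1$.

If $\beta(\Pi)<b$, take an optimal first intervention for $\Pi$. Lemma 8(2) gives $\sum\phi(\Pi')\le\phi(\Pi)+1$ for every outcome, so
$$F(\Pi)\le1+(1+1/q)(\mathrm{OPT}(\Pi)-1)+(\phi(\Pi)+1)/q,$$
which is the claimed bound.

If $\beta(\Pi)=b$, then every $\phi(\Pi')$ is zero and $\phi(\Pi)/q=\kappa$. The pivot outcomes partition the orientations of $C$, so Lemma 6 gives $\mathrm{Agg}\sum\mathrm{OPT}(\Pi')\le\mathrm{OPT}(\Pi)$. The bound follows.

Finally, $\phi(\emptyset,H)=0$. ∎

### A.3 The randomized algorithms

**Proof of Lemma 11.** Put $s=4q$. Call an intervention *splitting* if it creates two fragments that each contain a clique of size $s$.

Consider all chain components with a clique of size $s$ that occur during the run. They form a forest under inclusion. Its leaves are disjoint, so by Lemma 6(3) there are at most $2\nu(G^*)/s$ of them. Each splitting intervention gives a different branching node. Hence there are at most $2\nu(G^*)/s$ splitting interventions.

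In $\mathrm{Last}(Y)$, the set $Y'$ is a final segment of $Y$ that lies in one chain component. The chosen vertex $v$ has a uniformly random rank in $Y'$. Its predecessors in $Y'$ go to the fragment $A$, and the next set $Y'$ lies in a fragment inside $\mathrm{Des}(v)$.

While $|Y'|\ge2s$, the vertex $v$ has at least $s$ predecessors in $Y'$ with probability at least $1/2$. In that event, either the intervention is splitting, or fewer than $s$ candidates remain. The second alternative occurs at most once per call. So the expected number of interventions made with $|Y'|\ge2s$ is at most
$$2\big(\mathbb E[\text{calls}]+2\nu(G^*)/s\big).$$

Starting from $|Y'|=k$, a call takes at most $h_k$ expected interventions. This follows by induction from $1+\frac1k\sum_{i<k}h_i=h_k$. Interventions with $|Y'|<2s$ thus add at most $h_{2s}$ per call. ∎

**Proof of Theorems 1 and 2.** Write $\nu=\nu(G^*)$.

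*Stage 1.* Consider a component with $m\ge2$ vertices. By Lemma 9, intervening on $y_{(t)}$ with $m/8\le t\le3m/8+1$ leaves only components of size at most $7m/8$. Further interventions can only shrink them. At least $m/4$ ranks $t$ qualify, so the component takes at most 4 calls in expectation.

There are at most $6\log_2n$ rounds. By Lemma 6(3), each treats at most $2\nu/R$ components. The expected number of calls in Stage 1 is therefore at most
$$48\nu\log_2n/R\le\nu/(q\lambda).$$

*Stage 2.* To find a pivot, we run quickselect on the indices $1,\dots,b$. We choose a random active index $i$ and call $\mathrm{Last}(Y_i)$. The parent set of $y_i$ compares $y_i$ with every $y_j$, so we can discard the indices on the wrong side.

The index of rank $j$ is called only if it is the first to be chosen among the ranks from $j$ to the target rank $t$. This has probability at most $1/(|j-t|+1)$. A pivot thus takes at most $2h_b\le\kappa/\lambda$ expected calls.

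Fix $G^*$ and the outcome of Stage 1. The pieces visited in a component $H$ depend only on $G^*[H]$. Let $\pi_H(G^*)$ be the number of ordinary interventions made there plus $\kappa$ times the number of pivots. By (1), $\mathrm{Agg}\,\pi_H=F(\emptyset,H)$. Applying Lemma 11 to the whole run gives, for every fixed $G^*$,
$$\mathbb E[\text{cost}]\le\mathbb E\sum_H\pi_H(G^*)+2\nu/q .\tag{2}$$

*Worst case.* By Lemmas 10 and 6,
$$\sum_H\pi_H(G^*)\le(1+1/q)\sum_H\mathrm{OPT}_{\rm wc}(H)\le(1+1/q)\,\mathrm{OPT}_{\rm wc}.$$
Since $\nu\le\mathrm{OPT}_{\rm wc}$, the right side of (2) is at most $(1+3/q)\,\mathrm{OPT}_{\rm wc}$.

*Prior.* Fix the random bits of Stage 1. Its possible transcripts partition the equivalence class into families $[G]_I$. By Lemmas 10 and 6, the average of $\sum_H\pi_H(G^*)$ over $G^*\sim p$ is at most $(1+1/q)\,\mathrm{OPT}_p$. Averaging (2) and using $\mathbb E_p\nu\le\mathrm{OPT}_p$ gives $(1+3/q)\,\mathrm{OPT}_p$.

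*Time.* We have $R=O(q\log q\log n)$ and $b=O(q\log^2q)$. By Lemma 10, the running time is $n^{O(q^2\log^3q)}$. ∎

**Proof of Corollary 3.** Run both algorithms independently with accuracy $\varepsilon/3$, and stop when either finishes. After every $q=\lceil3/\varepsilon\rceil$ interventions of the first, make one intervention of the second. The total cost is at most $1+1/q$ times that of the first, and at most $q+1$ times that of the second. ∎

### A.4 The deterministic algorithms

In Lemma 15 and the proof of Lemma 12, $\mathrm{OPT}$ means $\mathrm{OPT}_{\rm wc}$.

We construct product families by listing their parts in order and directing all edges between parts forward. This is valid whenever the earlier neighbors of each part form a clique that is adjacent to the whole part.

**Lemma 15.** *If $C$ is connected and chordal, and $z$ is a new vertex adjacent to all of $C$, then $\mathrm{OPT}(C+z)\ge\mathrm{OPT}(C)+1$.*

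*Proof.* We use induction on $|C|$. The case $|C|=1$ is clear. It suffices to answer each first intervention so that the remaining optimum is at least $\mathrm{OPT}(C)$.

If the intervention is on $z$, declare $z$ the source.

If it is on $x\in C$, take a worst answer $P$ for $x$ in $C$. The resulting fragments have total optimum at least $\mathrm{OPT}(C)-1$. If $P\ne\emptyset$, add $z$ to the fragment $A$. If $P=\emptyset$, add $z$ to the first fragment after $x$, whose parent set is $\{x\}$. In both cases, make $z$ a parent of all later parts.

We obtain a product family on $C+z$ in which the parents of $x$ are fixed. By induction and Lemma 6(1), its optimum is at least $\mathrm{OPT}(C)$. ∎

**Proof of Lemma 12.** Let $v$ be free, and let $u$ be the earliest vertex of $\mathrm{CN}(\mathrm{Pa}[v])$ in a topological order. Then $\mathrm{Pa}[v]\subseteq\mathrm{Pa}(u)$. Any further parent of $u$ would be an earlier vertex of $\mathrm{CN}(\mathrm{Pa}[v])$. So $v\to u$ is covered.

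The family $[G]_I$ does not depend on the order of the interventions, so perform them in topological order. None of them increases the optimum. We show that each free vertex $v$ lowers it by at least one.

When $v$ is reached, neither $u$ nor $v$ has been intervened on. The covered arc $v\to u$ can still be reversed, so $u$ and $v$ lie in one chain component $C_0$. Let $P$ be the set of parents of $v$ in $C_0$. The fragment $C'$ containing $u$ has parent set $P+v$ within $C_0$.

Merge $v$ and $C'$ into a single part with parent set $P$, and keep the other fragments. This is a product family of orientations of $C_0$. By Lemmas 6 and 15, $\mathrm{OPT}(C_0)$ exceeds the total optimum of the fragments by at least one. ∎

**Proof of Lemma 13.** We maintain the interval $J$ of $K$ that may still contain the pivot. Each intervention on $v\in J$ either finds the pivot or removes $v$ and one side of $J$. Call $v$ *early* if it precedes the pivot and *late* if it follows it.

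An *epoch* starts with $J=J_0$ of size $k$ and ends once $|J|\le7k/8$. There are $O(\log n)$ epochs. During an epoch we maintain two sets of maximal cliques $M$ of $C$:

- $\mathcal M_1$ holds those with $|M\cap J_0|<k/8$ that contain every early vertex of the epoch so far;
- $\mathcal M_2$ holds those with $|J_0\setminus M|<k/8$ that avoid every late vertex of the epoch so far.

A member of $\mathcal M_1$ contains less than $1/7$ of $J$, and a member of $\mathcal M_2$ misses less than $1/7$ of $J$. By averaging, some $v\in J$ lies in at most half of $\mathcal M_1$ and is missing from at most half of $\mathcal M_2$. We intervene on this $v$.

Suppose $v$ is not free and the epoch continues. If $v$ is early, the maximal clique $\mathrm{Pa}[v]$ belonged to $\mathcal M_1$. So $\mathcal M_1$ was nonempty, and it is now at least halved. If $v$ is late, the same holds for $\mathcal M_2$. Both sets start with at most $n$ members, so each epoch uses $O(\log n)$ vertices that are not free. ∎

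**Proof of Theorem 4.** (1) Apply Lemma 10 to each chain component with $\kappa=\omega$ and $q=\lceil1/\varepsilon\rceil$. Find each pivot by intervening on all of $K$. The strategy costs at most $\sum_HF(\emptyset,H)$, so this number lies between $\mathrm{OPT}$ and $(1+\varepsilon)\,\mathrm{OPT}$.

(2) Let $q=\lceil2/\varepsilon\rceil$. Run Stage 1 with an even threshold $R$, but treat each component $C$ by finding the pivot of its singletons with Lemma 13. As before, $O(\nu(G^*)\log n/R)$ components are treated.

Call an intervention free if its vertex is free in $G^*[C]$, where $C$ is the component being treated. For a suitable $R=O(q\log^3n)$, at most $\nu(G^*)/q$ interventions are not free. If $k$ interventions are free, Lemmas 6 and 12 show that the remaining optimum is at most $\mathrm{OPT}_{\rm wc}-k$.

Finish with part 1 at accuracy $1/q$. The total cost is at most
$$\nu(G^*)/q+k+(1+1/q)(\mathrm{OPT}_{\rm wc}-k)\le(1+\varepsilon)\,\mathrm{OPT}_{\rm wc}.$$
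The running time is $(2^Rn)^{O(qR)}=2^{O(q^3\log^6n)}$. ∎

## Appendix B: Hardness of approximating the optimum

We prove Theorem 5. Throughout, $\mathrm{OPT}$ means $\mathrm{OPT}_{\rm wc}$. Grouping the variables of a PCP into about $\sqrt M$ blocks follows [AIM14].

In the graph we build, the adversary encodes an assignment in the orientations of some stars. If the assignment violates many constraints, the experimenter can use this to order a large clique more cheaply.

### B.1 Witnesses

Under ETH, 3SAT formulas of size $N$ cannot be decided in time $2^{o(N)}$ [IPZ01]. Dinur's PCP theorem [Din07] maps such a formula, in polynomial time, to a system of $M=N\,\mathrm{polylog}\,N$ binary constraints over a constant alphabet. Each variable occurs in a bounded number of constraints. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, every assignment violates a constant fraction of the constraints.

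Split the variables into $k=\lceil\sqrt M\rceil$ *groups* of size $O(k)$. By greedy coloring, split the constraints into $O(k)$ classes so that constraints in the same class touch disjoint sets of groups. There is then a constant $\delta>0$ such that, in the unsatisfiable case, every assignment violates at least $\delta k$ constraints of some class. Put $\ell=\lfloor\delta k\rfloor-1$.

A *witness* is a set of $\ell+1$ constraints from one class, together with values for their variables that violate all of them. There are $2^{O(\ell)}$ witnesses. An assignment to a group *refutes* a witness if the two disagree on some variable. Then:

- A satisfying assignment refutes every witness in at least $\ell+1$ groups.
- In the unsatisfiable case, for any choice of at most one assignment per group, some witness is refuted by none of them.

Let $Y=\mathbb Z_{2c\ell}$ for a large constant $c$. Give each witness $w$ a set $a_w$ of $2\ell+1$ even elements of $Y$, such that any two of these sets share at most $\ell/10$ elements. A greedy choice works in time $2^{O(\ell)}$. Indeed, a fixed set excludes at most a fraction $2^{2\ell+1}(3/c)^{\ell/10}$ of the candidates.

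A set $Z\subseteq Y$ of size $2\ell$ is *heavy* for $w$ if at least $0.6\ell$ elements $x\in a_w$ satisfy $x,x+1\in Z$. The set $Z$ contains at most $\ell$ pairs $\{x,x+1\}$ with $x$ even, so it is heavy for at most one witness.

### B.2 The graph

An *arm* is a graph on vertices $d_1,\dots,d_r$ in which $d_i$ and $d_j$ are adjacent when $1\le|i-j|\le2$. An arm has at least $r$ moral orientations, and each intervention has a bounded number of outcomes. So we can fix a constant $r$ for which its optimum $g$ is at least 3. Put
$$T=k+|Y|+(g+1)\ell=O(\ell).$$
Make $Y$ a clique, and add the following in order.

1. **Stars.** For each group $j$, add a center $s_j$. For each assignment to the group, add $T$ leaves adjacent to $s_j$ and labeled by that assignment. Join all centers and leaves to all of $Y$.
2. **Gadgets.** For each $X\subseteq Y$ of even size less than $2\ell$ and each $v\in Y\setminus X$, let $u$ be the first element cyclically after $v$ that is not in $X$. Add $T$ copies of a gadget consisting of a vertex $e$ and two arms. The vertex $e$ is adjacent to $u$ and $v$. In each arm, $d_1$ is adjacent to $u$ and $e$, and $d_2$ is adjacent to $u$. Join all the new vertices to all of $X$.
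3. **Tails.** Consider each leaf $o$ and each $Z\subseteq Y$ of size $2\ell$ such that $o$ refutes the witness for which $Z$ is heavy, if there is one. Add $T$ paths $t_1,\dots,t_{2^\ell}$, each joined to all of $Z$, with $t_1$ adjacent to $o$.

In this order, the earlier neighbors of each vertex form a clique. We call them its *default parents*. The graph is therefore chordal, and it is the essential graph of each of its moral orientations. It has $n=2^{\Theta(\ell)}$ vertices and $\omega=O(\ell)$.

We need the optima of three kinds of part:

- A path on $2^\ell$ vertices has optimum $\ell$, by binary search.
- A clique on $m$ vertices has optimum at least $m-1$, by Lemma 15.
- A *block*, consisting of $u$, $e$ and the two arms of a gadget, has optimum at least $g+1$. To see this, answer the first intervention by placing first an arm that does not contain the intervened vertex. Follow it by $u$, $e$ and the other arm. The first arm remains entirely unoriented.

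### B.3 Satisfiable case

**Lemma 16.** *If the system is satisfiable, then $\mathrm{OPT}\ge T-2$.*

*Proof.* We may assume that the strategy makes fewer than $T$ interventions, so untouched copies are always available. The adversary maintains a set $X\subseteq Y$, initially empty, and answers as follows.

- **A vertex $v\in Y\setminus X$.** Activate an untouched gadget for $(X,v)$. Its block gets parent set $X$, and $v$ gets parents $X+u+e$. Add $u$ and $v$ to $X$. *Charge* this intervention.
- **A vertex of an activated block.** Give a worst-case answer for that block.
- **A center $s_j$.** Choose an untouched leaf $o_j$ labeled by the satisfying assignment, and answer $Y+o_j$.
- **A chosen leaf $o_j$.** Answer $Y$, and *charge* this intervention.
- **Any other vertex.** Give its default parents. A repeated intervention gets its previous answer and is not charged.

After $\ell$ charges, the adversary commits. It activates further gadgets until $X$ has grown to a set $Z$ of size $2\ell$. At most $\ell$ chosen leaves have been touched. So some group $j^*$ has an untouched leaf $o$, already chosen or chosen now, that is labeled by the satisfying assignment and has tails for $Z$. Take an untouched such tail.

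Form the product family with the following parts, in order:

1. each activated block, followed by its vertex $v$;
2. the tail, then $o$, then the clique $Y\setminus Z$, then $s_{j^*}$;
3. for each other group, $o_j$ followed by $s_j$ if $s_j$ was intervened on, and otherwise a two-vertex part consisting of $s_j$ and an untouched leaf;
4. all remaining vertices, singly and in default order.

The earlier neighbors of each part form a clique adjacent to the whole part. After refining the blocks by the answers given inside them, this family is consistent with all answers. The same completion is possible at any earlier time, so the strategy cannot have stopped before the commitment.

By Lemma 6(1), each block accounts for at least $g+1$ interventions in total, and each group other than $j^*$ for at least one. Adding the charges, the tail and the clique $Y\setminus Z$, the cost is at least
$$\ell(g+1)+(k-1)+\ell+\ell+(|Y|-2\ell-1)=T-2 .\qquad∎$$

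### B.4 Unsatisfiable case

**Lemma 17.** *If the system is unsatisfiable, then $\mathrm{OPT}\le T-0.4\ell+1$.*

*Proof.* We first record what morality and acyclicity force in any orientation.

*Gadgets.* Call a gadget *active* if $e\to v$, and *deep* if $d_2\to u$ in one of its arms.

Suppose a gadget is active, and let $y\in Y$ lie outside $X+u+v$. Then $v\to y$. If $y$ preceded some $x\in X+u$, then $e\to x\leftarrow y$ would be a v-structure. So $X+u+v$ is an initial segment of $Y$, and $e$ is a parent of its last vertex. Hence at most one gadget of each size is active, and at most $\ell$ are active in all.

If $u\to d_2$ in an arm, then every $d_i$ with $i\ge3$ has parents $d_{i-1}$ and $d_{i-2}$ in that arm. To see this, put $d_0=u$ and use induction. The arc $d_{i-3}\to d_{i-1}$ forces $d_{i-1}\to d_i$, and then $d_i\to d_{i-2}$ would create a v-structure at $d_{i-2}$.

If a gadget is deep, then $d_2\to u$ forces $u\to e$ and $u\to v$, then $d_1\to e$, and then $e\to v$. So it is active. An arc $v\to x$ with $x\in X$ would create the v-structure $d_1\to x\leftarrow v$. Therefore $\mathrm{Pa}(v)=X+u+e$. The other arm is oriented as in the default order.

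Once all parent sets in $Y$ are known, finishing a gadget thus costs:

- nothing if it is inactive, since $v\to e$ forces $e\to d_1\to d_2$ in both arms;
- at most $2\le g-1$ if it is active but not deep, by intervening on both vertices $d_1$;
- at most $g$ if it is deep.

*Tails.* Call a tail *deep* if $t_1\to o$. A tail that is not deep is directed away from $o$.

For a deep tail, $o$ is a parent of its center and of every vertex of $Y\setminus Z$. As for gadgets, $Z$ is then an initial segment of $Y$. At most one leaf precedes any vertex of $Y$, because all such leaves are parents of the last vertex of $Y$. So at most one tail is deep.

*The strategy.*

1. Intervene on all centers. Each has at most one leaf as a parent. Choose a witness $w$ that none of these leaves refutes.
2. Process the vertices of $Y$, beginning with $a_w$. Intervene on each one, but skip the vertex $v$ of any gadget already seen to be deep, since its parents are known.
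3. As soon as a leaf $o$ appears as a parent of a vertex of $Y$, intervene on $o$. If this reveals a deep tail with set $Z$, process the rest of $Y$ so that each maximal cyclic interval of $Z$ is traversed backwards.
4. Finish the active gadgets and the deep tail.

Let $\mu$ be the number of deep gadgets whose vertex $v$ was not skipped. Every other deep gadget saves one intervention in $Y$. So the cost is at most $k+|Y|+1+(g-1)\ell+\mu$, plus $\ell$ if there is a deep tail. If there is none, then $\mu\le\ell$ gives a cost of at most $T-\ell+1$.

Suppose there is a deep tail, with leaf $o$ and set $Z$. The leaf $o$ is a parent of its center, so it does not refute $w$. By construction, $Z$ is not heavy for $w$. Since $|a_w|>2\ell$, some vertex of $a_w$ lies outside $Z$. The tail is therefore discovered while $a_w$ is being processed.

For a deep gadget, the cyclic interval from $v$ to $u$ lies in $X+u+v\subseteq Z$. Its vertex $u$ has a parent $d_2$, so $u$ is never skipped. If $v$ is reached after the tail is discovered, then $u$ has already been intervened on, and $v$ is skipped.

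Hence every gadget counted by $\mu$ has $v\in a_w$ and $v,v+1\in Z$. This gives $\mu<0.6\ell$, and the cost is at most $T-0.4\ell+1$. ∎

**Proof of Theorem 5.** Since $T=O(\ell)$, Lemmas 16 and 17 give a constant multiplicative gap for large $\ell$. The graph has $n=2^{\Theta(\sqrt M)}$ vertices, has $\omega=O(\log n)$, and is built in time polynomial in $n$. An approximation algorithm running in time $n^{O((\log n)^{1-\alpha})}$, where we may assume $\alpha<1$, would decide the formula in time $2^{O(M^{1-\alpha/2})}=2^{o(N)}$. This contradicts ETH. ∎
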